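# The Price of an Unknown Norm in Nonconvex Optimization with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex functions on $\mathbb R^d$ whose gradient and Hessian are Lipschitz in an ellipsoidal norm $\|\cdot\|_A$, with stationarity measured in the dual norm. The algorithm knows only that $I\preceq A\preceq\kappa I$. With the Lipschitz constants and the initial gap set to one, the standard bound for cubic Newton is $O(\kappa^{3/4}\varepsilon^{-3/2})$.

We give a randomized variable-metric method that uses $\tilde O(\kappa^{1/4}\varepsilon^{-3/2})$ second-order queries, or $\tilde O(d^{1/3}\kappa^{1/4}\varepsilon^{-3/2})$ first-order queries. Both bounds have an additive term that is polynomial in $d$ and $\kappa$ and independent of $\varepsilon$.

We also prove that the exponent $1/4$ is optimal for second-order methods. If $\kappa$ exceeds an absolute constant, $\varepsilon\le\kappa^{-2}$, and $d\ge C\kappa\log^2(1/\varepsilon)$, then every randomized algorithm needs $\kappa^{1/4}\varepsilon^{-3/2}/(\log\kappa)^C$ queries, even with derivatives of all orders.

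## 1 Introduction

This paper concerns the search for a stationary point of a twice differentiable, possibly nonconvex function $f\colon\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$. Smoothness holds in a norm $\|x\|_A:=\sqrt{x^\top Ax}$ that is not given to the algorithm.

**Assumption 1.** Let $L,M>0$ and $\kappa\ge1$, and let $A$ be symmetric with $I\preceq A\preceq\kappa I$. For all $x,y\in\mathbb R^d$:

- (a) $\pm\nabla^2f(x)\preceq LA$;
- (b) $\pm(\nabla^2f(x)-\nabla^2f(y))\preceq M\|x-y\|_A\,A$.

We call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|_{A^{-1}}\le\varepsilon$. This is the usual problem for the function $z\mapsto f(A^{-1/2}z)$, presented after an unknown linear change of variables. Put
$$N:=\sqrt M\,\Delta\,\varepsilon^{-3/2}.$$

When $A$ is known, cubic Newton needs $O(1+N)$ evaluations [16], which is optimal in high dimension [3]. With gradients alone, the quasi-Newton method of Jiang et al. [11] has complexity $O(d^{1/4}\varepsilon^{-13/8})$, and later methods reach the leading term $d^{1/3}N$ [1, 14].

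Marumo [13] attained the rate of [11] without knowledge of $L$, $M$, $\Delta$, or $\varepsilon$. One piece of prior knowledge remains in all these results: the norm. A method that works in the Euclidean norm sees a Hessian Lipschitz constant as large as $\kappa^{3/2}M$, so $N$ is replaced by $\kappa^{3/4}N$. Variable-metric methods were invented to remove this kind of dependence on coordinates. We ask how much of it can be removed without convexity.

Our results are as follows, with logarithmic factors omitted.

- **Upper bound (Theorem 7).** A randomized method that knows $L,M,\kappa,\varepsilon$ finds an $\varepsilon$-stationary point with $\kappa^{1/4}N+\mathrm{poly}(d,\kappa)$ second-order queries. It can instead use $d^{1/3}\kappa^{1/4}N+\mathrm{poly}(d,\kappa)$ function and gradient evaluations. Both leading terms improve the Euclidean bounds by a factor $\sqrt\kappa$.
- **Lower bound (Theorem 8).** Suppose that $\kappa\ge C$, $N\ge\kappa^2$, $L\ge\kappa\sqrt{M\varepsilon}$, and $d\ge C\kappa\log^2N$. Then every randomized algorithm needs $\kappa^{1/4}N$ queries, whatever the order of its oracle.
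- **Tightness (Corollary 11).** For $L=M=\Delta=1$ and $\kappa\ge C$, the second-order bounds match whenever $C\kappa\log^2(1/\varepsilon)\le d\le\varepsilon^{-1/8}$.

The number of queries in the lower bound may exceed any fixed power of $d$. Thus no polynomial-length phase of learning the metric can restore the complexity $N$.

The upper bound rests on a *curvature search*. It turns a failure of Hessian Lipschitz continuity in the current metric into a nearly positive semidefinite average of Hessian differences. Such an average bounds $A$ from below.

The lower bound rests on the polynomial $\operatorname{tr}X^3$. At every point an algorithm can find, this polynomial changes like $t^3$ along a hidden, essentially rank-one direction. It can therefore cancel the third derivative of a hard function in that direction without revealing the direction.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The norm of the $j$th derivative as a multilinear form is $\|D^jf\|$, or $\|D^jf\|_A$ when its arguments are measured by $\|\cdot\|_A$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

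## 2 Related work

**Complexity in a known norm.** Reusing Hessians [5] and accelerating between refreshes gives the leading term $d^{1/3}N$. This was shown by Adil et al. [1] up to logarithms. The logarithms were removed by Chen, Liu, Luo, and Zhang, and by Mokhtari and Patitucci; see [14] for both results. Lower bounds for such trade-offs appear in [20]. Our inner loop belongs to this line of work.

**Parameter-free algorithms.** The methods of [7, 13] adapt to unknown scalar constants while keeping the norm fixed. In [13], the PSB update is multiplied by a factor slightly below one to control the growth of the matrix. We borrow this device for our metric update.

**Learning a preconditioner.** For strongly convex objectives, multidimensional backtracking [12] and online scaling [8] compete with the best preconditioner in a given class. Dunagan and Harvey [6] learn preconditioners for linear systems by rank-one updates. Our count of metric updates uses the trace and determinant, as in Powell's analysis of BFGS [17]. That analysis needs positive semidefinite curvature, which our curvature search has to construct. Using a failed guarantee as information follows Carmon et al. [2].

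**Lower bounds.** Random hidden directions are a standard tool [3], usually in a dimension that exceeds the number of queries. Here seven directions must stay hidden for far more than $d$ queries. We use the seven-dimensional lower bound of Zhou, Liu, and Suzuki [21] as a black box.

## 3 Proposed algorithm

Set
$$\bar L:=\max\Big\{1,\frac{15\kappa L}{\sqrt{M\varepsilon}}\Big\},\quad \lambda:=40\log(4\kappa\bar L),\quad \eta:=\frac1{4d},\quad K:=\lceil d(1+\log\kappa)\rceil .$$
In Sections 3 and 4 we replace $f(x)$ by $\alpha f(\beta x)$, where $\alpha\beta\varepsilon=210$ and $\alpha\beta^3M\sqrt\kappa=1/\lambda$. The target becomes $\|\nabla f(x)\|_{A^{-1}}\le210$. The initial gap is at most
$$\bar\Delta:=\alpha\Delta=210^{3/2}\sqrt\lambda\,\kappa^{1/4}N .$$
Since $\|x-y\|_A\le\sqrt\kappa\|x-y\|$, Assumption 1 gives
$$\pm(\nabla^2f(x)-\nabla^2f(y))\preceq\frac{\|x-y\|}{\lambda}A,\qquad \|\nabla^2f(x)\|_{\mathrm{op}}\le\bar L,\qquad A\preceq\kappa I. \tag{1}$$

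The algorithm maintains a metric $H\succeq I$. Its subroutines work in the *$H$-coordinates* $H^{1/2}x$. Because $H\succeq I$, the three bounds in (1) also hold in these coordinates, with $A$ replaced by $\hat A:=H^{-1/2}AH^{-1/2}$.

**Algorithm 1** (variable-metric method, with an integer parameter $m\ge1$)

1. Set $x\gets0$ and $H\gets I$, and start an empty list.
2. While the list has fewer than $K$ entries, run the inner loop (2) from $x$ and take the first applicable action.
   - *Descent.* If $f(x_{m^3})\le f(x)-m^2$, set $x\gets x_{m^3}$.
   - *Contraction.* If some block mean $\bar y$ has $\|\nabla f(\bar y)\|_{H^{-1}}\le10$, append one such $\bar y$ to the list and update $H$ by (5).
   - *Dilation.* Otherwise find a violation (Lemma 2), run Algorithm 2, and update $H$ by (6).
3. Return a uniformly random entry of the list.

The algorithm gives up if Algorithm 2 returns nothing or if $7K$ dilations have occurred.

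### 3.1 Update rule for $x$

We work in $H$-coordinates. Let $B$ be symmetric with $\|B-\nabla^2f(x)\|_{\mathrm{op}}\le1$. Let $\mathcal B$ be the ball of radius $1/m$ about the origin, and let $\Pi$ be the projection onto it. Starting from $x_0=x$ and $z_0=0$, compute for $0\le k<m^3$
$$\begin{aligned}
s_k&\in\operatorname*{argmin}_{s\in\mathcal B}\ \langle\nabla f(x_k+\tfrac12z_k),s\rangle+\tfrac14\langle B(s-z_k),s-z_k\rangle+\tfrac{3m^2}2\|s-z_k\|^2,\\
y_k&=x_k+\tfrac12s_k,\qquad x_{k+1}=x_k+s_k,\qquad z_{k+1}=\Pi\Big(z_k-\frac{\nabla f(y_k)}{3m^2}\Big).
\end{aligned}\tag{2}$$
Divide the indices into $m^2$ consecutive blocks of length $m$. A *block mean* is the average of the points $y_k$ in one block.

This loop is the online-to-nonconvex conversion [4] with a Hessian-based prediction, as in [11, 14]. The additional property we need is that its failure can be traced to two points. A *violation* is a triple $(p,q,e)$ with
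$$\|p-q\|\le1,\qquad\|e\|=1,\qquad e^\top(\nabla^2f(q)-\nabla^2f(p))e\ge1 .$$

**Lemma 2.** Suppose that (1) holds, that $f(x_{m^3})>f(x)-m^2$, and that every block mean has $\|\nabla f(\bar y)\|>10$. Then a violation can be found with $O(m^8\kappa)$ Hessian evaluations, each accurate to $1/8$ in operator norm.

Appendix A contains the proof.

### 3.2 Curvature search

We remain in $H$-coordinates. Given a violation, define
$$G(\xi):=\lambda\big(\nabla^2f(q+\xi)-\nabla^2f(p+\xi)\big).$$
By (1), $\pm G(\xi)\preceq\hat A$ for every $\xi$. An indefinite matrix $G(\xi)$ does not yield a rank-one lower bound on $\hat A$, so we look for a signed average that is nearly positive semidefinite.

Let $E:=ee^\top+I/d$. For $\sigma>0$ and $\Sigma\succeq\sigma E$, put
$$Y:=\mathbb E\big[(1-\zeta^2)\,G(\sqrt\sigma\,\zeta e+\xi)\big], \tag{3}$$
where $\zeta\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,\Sigma-\sigma ee^\top)$ are independent. Since $\mathbb E|1-\zeta^2|<1$, we have $\pm Y\preceq\hat A$.

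**Algorithm 2** (curvature search)

Set $\tau:=c\eta/(\kappa d^2)$ with $c$ small, $\sigma\gets\kappa^{-2}$, and $\Sigma\gets\sigma E$. Repeat the following at most $\lceil17\kappa/(\tau\eta)\rceil$ times.

1. Estimate $Y$ by a sample mean $\hat Y$, aiming at error at most $\eta/4$ in operator norm.
2. If $\lambda_{\min}(\hat Y)\le-\eta/2$, with unit eigenvector $v$, set $\Sigma\gets\Sigma+\tau\sigma vv^\top$.
3. Otherwise, if $\lambda_{\max}(\hat Y)\ge1$, return a corresponding unit eigenvector $y$.
4. Otherwise set $\Sigma\gets\Sigma+\tau\sigma E$, and then $\sigma\gets(1+\tau)\sigma$.

Both updates preserve $\Sigma\succeq\sigma E$. The analysis is a discrete maximum principle, in the spirit of the regularity arguments of [10].

**Lemma 3.** Suppose that (1) holds, and let $\delta\in(0,1)$. Algorithm 2 can be run with $O(d^6\kappa^4\log(2d\kappa/\delta))$ Hessian evaluations so that, with probability at least $1-\delta$, it returns a unit vector $y$ with
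$$yy^\top\preceq\hat A+\eta I .$$

*Proof.* A sample in (3) has operator norm at most $\kappa|1-\zeta^2|$. By the subexponential matrix Bernstein inequality [19, Theorem 6.2], a mean of $r$ samples has error above $\eta/8$ with probability at most $2d\exp(-cr\eta^2/\kappa^2)$. There are $O(d^4\kappa^2)$ iterations. Hence $r=O(d^2\kappa^2\log(2d\kappa/\delta))$ makes all estimates accurate with probability at least $1-\delta$. Assume from now on that $\|\hat Y-Y\|_{\mathrm{op}}\le\eta/4$ in every iteration.

If step 3 returns $y$, then $\hat Y+\frac\eta2I$ is positive semidefinite and has $y$ as an eigenvector with eigenvalue at least one. Therefore $yy^\top\preceq\hat Y+\frac\eta2I\preceq\hat A+\eta I$.

It remains to show that step 3 returns in time. Define
$$G_\Sigma(z):=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}G(z+\xi),\qquad\Psi(\Sigma):=e^\top G_\Sigma(0)e .$$
Since $G$ is a Hessian, $\nabla^2(e^\top G_\Sigma e)=\partial_e^2G_\Sigma$. Gaussian integration by parts gives $\partial_e^2G_\Sigma(0)=-Y/\sigma$.

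Also $|e^\top Ge|\le\kappa$. So for every $\Sigma'\succeq\sigma I/d$, the fourth derivatives of $e^\top G_{\Sigma'}e$ in unit directions are at most $C\kappa d^2/\sigma^2$. The heat equation and Taylor's theorem now give, for $P\succeq0$ with $\operatorname{tr}P\le2$,
$$\Big|\Psi(\Sigma+\tau\sigma P)-\Psi(\Sigma)+\frac\tau2\operatorname{tr}(PY)\Big|\le C\kappa d^2\tau^2\le\frac{\tau\eta}{16}. \tag{4}$$
In step 2, $v^\top Yv\le-\eta/4$, so $\Psi$ increases by at least $\tau\eta/16$. In step 4, $Y\preceq2I$, so $\Psi$ decreases by at most $3\tau$.

Initially $\Psi\ge\lambda-3$, because $e^\top G(0)e\ge\lambda$, $G$ is $2\kappa$-Lipschitz, and $\operatorname{tr}\Sigma=2\kappa^{-2}$. At all times $\Psi\le\kappa$. For a second upper bound, let $h=q-p$ and let $f_\Sigma$ be the Gaussian smoothing of $f$. Since $|\partial_e\partial_hf|\le\bar L$ and $\Sigma\succeq\sigma ee^\top$,
$$\Psi(\Sigma)=\lambda\int_0^1\partial_e(\partial_e\partial_hf_\Sigma)(p+sh)\,ds\le\frac{\lambda\bar L}{\sqrt\sigma}.$$

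Suppose that step 4 has been executed $\lceil0.1\lambda/\tau\rceil\le0.15\lambda/\tau$ times. Then $\sigma\ge\kappa^{-2}\exp(\lambda/20)=16\bar L^2$, so $\Psi\le\lambda/4$. On the other hand, $\Psi\ge0.55\lambda-3>\lambda/4$, since $\lambda>55$. This is a contradiction.

Step 4 is therefore executed fewer than $\lceil0.1\lambda/\tau\rceil$ times. Since $\Psi\le\kappa$, step 2 is executed at most $16\kappa/(\tau\eta)$ times. Finally $\lambda\le e^\top G(0)e\le\kappa$, so step 3 returns within the iteration limit. ∎

### 3.3 Update rule for $H$

We return to the original coordinates. A contraction uses $g=\nabla f(\bar y)$ and sets
$$w:=\tfrac1{20}(g-H^{-1}g),\qquad H^+:=H-ww^\top. \tag{5}$$
A dilation uses the output $y$ of Algorithm 2 and sets
$$w:=H^{1/2}y,\qquad H^+:=(1-\eta)H+\eta I+ww^\top. \tag{6}$$
The factor $1-\eta$ cancels the error $\eta I$ in Lemma 3. Define $\gamma(H):=\operatorname{tr}(A^{-1}H)$.

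**Lemma 4.** Both updates preserve $H\succeq I$. Moreover:

- (a) A contraction satisfies $\det H^+\ge\frac34\det H$, $\ \gamma(H^+)=\gamma(H)-\|w\|_{A^{-1}}^2$, and $\|g\|_{A^{-1}}\le20\|w\|_{A^{-1}}+10$.
- (b) A dilation with $yy^\top\preceq\hat A+\eta I$ satisfies $\det H^+\ge\frac32\det H$ and $\gamma(H^+)\le\gamma(H)+\frac54$.

*Proof.* (a) We have $20w=(H-I)H^{-1}g$ and $g^\top H^{-1}(H-I)H^{-1}g\le\|g\|_{H^{-1}}^2\le100$. The Cauchy–Schwarz inequality gives $ww^\top\preceq\frac14(H-I)$. This proves $H^+\succeq I$ and, as the update has rank one, the determinant bound. The trace identity is immediate. The last claim follows from $\|H^{-1}g\|_{A^{-1}}\le\|H^{-1}g\|\le\|g\|_{H^{-1}}\le10$.

(b) Every dilation has $H^+\succeq I$. Since $H^+\succeq(1-\eta)(H+ww^\top)$ and $\|w\|_{H^{-1}}=1$, the determinant grows by a factor of at least $2(1-\eta)^d\ge\frac32$. From $ww^\top\preceq A+\eta H$ we get $\|w\|_{A^{-1}}^2\le1+\eta\gamma(H)$. Hence
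$$\gamma(H^+)\le(1-\eta)\gamma(H)+\eta d+1+\eta\gamma(H)=\gamma(H)+\tfrac54.\qquad∎$$

### 3.4 Comparison with fixed-norm methods

Table 1 lists leading terms under Assumption 1 with $L=M=\Delta=1$. The earlier bounds are evaluated at the Euclidean Lipschitz constants $\kappa$ and $\kappa^{3/2}$.

**Table 1.** Leading terms when $A$ is unknown, without logarithms and additive terms.

| Method | Oracle | Queries |
|---|---|---|
| Marumo [13], tuned | first-order | $d^{1/4}\kappa^{13/16}\varepsilon^{-13/8}$ |
| [1, 14] | first-order | $d^{1/3}\kappa^{3/4}\varepsilon^{-3/2}$ |
| Algorithm 1, $m=\lceil d^{1/3}\rceil$ | first-order | $d^{1/3}\kappa^{1/4}\varepsilon^{-3/2}$ |
| Cubic Newton [16] | second-order | $\kappa^{3/4}\varepsilon^{-3/2}$ |
| Algorithm 1, $m=1$ | second-order | $\kappa^{1/4}\varepsilon^{-3/2}$ |
| Lower bound, in the range of Theorem 8 | any order | $\kappa^{1/4}\varepsilon^{-3/2}$ |

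**Remark 5.** A third derivative has three arguments. Measuring one of them in the wrong norm costs $\sqrt\kappa$ in $M$, and hence $\kappa^{1/4}$ in complexity. Fixed-norm bounds pay for all three arguments. Algorithm 1 pays only for the displacement $x-y$ in (1).

## 4 Complexity analysis

### 4.1 Bound on the gradient norm

The algorithm cannot evaluate $\|\nabla f\|_{A^{-1}}$. Nevertheless, most entries of its list meet the target.

**Lemma 6.** Suppose that Assumption 1 holds and that every call to Algorithm 2 returns $y$ with $yy^\top\preceq\hat A+\eta I$. Then fewer than $7K$ dilations occur, and at least $9K/10$ entries of the final list satisfy $\|\nabla f(\bar y)\|_{A^{-1}}\le210$.

*Proof.* Consider a moment at which $r$ dilations have occurred. There have been at most $K$ contractions, and $\gamma(I)\le d$. Lemma 4 and the AM–GM inequality give
$$\Big(\frac32\Big)^r\Big(\frac34\Big)^K\le\det H\le\det A\cdot\Big(\frac{\gamma(H)}d\Big)^d\le\kappa^d\Big(1+\frac{5r}{4d}\Big)^d .$$
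Take logarithms and use $\log(1+\frac54s)\le1+\frac s5$ for $s\ge0$. This yields $0.2r\le0.3K+d(1+\log\kappa)\le1.3K$, so $r<7K$.

There are at most $\bar\Delta/m^2$ descents, so the list is eventually filled. Since $\gamma(H)$ stays positive, the values $\|w\|_{A^{-1}}^2$ over all contractions sum to at most $d+\frac54\cdot7K\le10K$. At most $K/10$ of them exceed $100$. Lemma 4(a) gives the claim for the others. ∎

### 4.2 Oracle complexity

**Theorem 7.** Suppose that Assumption 1 holds, and let $\ell:=\log(2+\kappa+L/\sqrt{M\varepsilon})$. Given $L,M,\kappa,\varepsilon$, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $4/5$. On every run:

- (a) with $m=1$, the number of evaluations of $f$, $\nabla f$, and $\nabla^2f$ is
$$O\big(\sqrt\ell\,\kappa^{1/4}N+d^7\kappa^4\log^2(2d\kappa)\big);$$
- (b) with $m=\lceil d^{1/3}\rceil$ and finite-difference Hessians, the number of evaluations of $f$ and $\nabla f$ is
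$$O\big(\sqrt\ell\,d^{1/3}\kappa^{1/4}N+d^8\kappa^4\log^2(2d\kappa)\big).$$

*Proof.* Take $\delta=1/(70K)$ in Lemma 3. All curvature searches then succeed with probability at least $9/10$. Lemma 6 gives the stated success probability.

On every run there are at most $\bar\Delta/m^2$ descents, $K$ contractions, and $7K$ dilations. Each inner loop uses one Hessian and $O(m^3)$ function and gradient evaluations. For $m\le2d^{1/3}$, Lemmas 2 and 3 show that a dilation uses $O(d^6\kappa^4\log(2d\kappa))$ further Hessians. Since $\lambda=O(\ell)$, this proves (a).

By (1), the Hessian is $\kappa$-Lipschitz in $H$-coordinates. Hence $d+1$ gradients approximate it to any prescribed accuracy. In Algorithm 2, choose this accuracy after drawing the samples, so that it contributes at most $\eta/8$ to the error of $\hat Y$. An inner loop now costs $O(d)$ evaluations, which proves (b). ∎

## 5 Lower bound

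In this section, a query at $x$ returns $f(x)$ and all derivatives of $f$ at $x$. The output counts as a query. We no longer use the rescaling of Section 3.

**Theorem 8.** There is an absolute constant $C$ with the following property. Suppose that
$$\kappa\ge C,\qquad N\ge\kappa^2,\qquad L\ge\kappa\sqrt{M\varepsilon},\qquad d\ge C\kappa\log^2N .$$
Consider a randomized algorithm that knows $d,L,M,\Delta,\kappa,\varepsilon$ and makes at most $T$ queries. Suppose that it queries an $\varepsilon$-stationary point with probability at least $2/3$ for every pair $(f,A)$ satisfying Assumption 1 with $f\in C^\infty$ and $f(0)-\inf f\le\Delta$. Then
$$T\ge\frac{\kappa^{1/4}N}{(\log\kappa)^{C}}.$$

We build a *visible* function from a hard function of seven variables. We then modify it, only at points the algorithm is unlikely to query, so that its third derivative becomes small in a hidden norm.

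Let $J$ be the largest integer with $9\cdot4^J\le\kappa$, and put $R:=2^J$. We write $a\lesssim b$ if $a\le J^Cb$ for an absolute constant $C$. Throughout, $\kappa$ is sufficiently large.

### 5.1 The base problem

We use the following result, which is [21, Corollary 8] with $\beta=1$ and $d=7$.

> There are $c_0,c_1>0$ such that the following holds for $S>0$ and $0<\varepsilon'\le c_1\sqrt S$. Consider the functions $\phi\colon\mathbb R^7\to\mathbb R$ with $1$-Lipschitz gradient and $\phi(0)-\inf\phi\le S$. If a randomized algorithm returns a point with $\|\nabla\phi\|<\varepsilon'$ with probability at least $1/2$ for each of them, then it needs at least $c_0S/\varepsilon'^2$ evaluations of $(\phi,\nabla\phi)$ in the worst case.

Put $J':=3J+6$. Let $\psi$ be the convolution of the indicator of $[-\frac12,\frac12]$ with $J'$ copies of a fixed smooth, compactly supported probability density, rescaled to $[-\frac1{4J'},\frac1{4J'}]$. This is a classical cutoff construction [9, Section 1.3]. The function $\psi$ equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac34,\frac34]$. Its integer translates sum to one, and $|\psi^{(j)}|\le(CJ)^j$ for $j\le J'$.

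For $\phi$ as above and $r>0$, define
$$\phi_r(a):=\sum_{k\in\mathbb Z^7}\big(\phi(rk)+\langle\nabla\phi(rk),a-rk\rangle\big)\prod_{i=1}^7\psi(a_i/r-k_i).$$
All derivatives of $\phi_r$ at a point are determined by at most $2^7$ queries to $\phi$.

Let $T_a$ be the affine function tangent to $\phi$ at $a$. Each affine function that contributes at $a$ differs from $T_a$ by $O(r^2)$ in value there and by $O(r)$ in slope. The product rule therefore gives
$$|\partial^\nu(\phi_r-T_a)(a)|\le C(CJ)^{|\nu|}r^{2-|\nu|}\qquad(|\nu|\le J'). \tag{7}$$
For $0\le i<J$, let $b_i(a):=4^{-i}(\phi_{2^i}-\phi_{2^{i+1}})(2^ia)$. Then
$$\phi_1(a)=\phi_R(a)+\sum_{i<J}4^ib_i(a/2^i),\qquad|\partial^\nu b_i|\le C(CJ)^{|\nu|}\quad(|\nu|\le J'). \tag{8}$$
The term $\phi_R$ already has third derivative $\lesssim1/R$. The next two subsections treat one function $b=b_i$.

### 5.2 Cancelling the third derivative

We use variables $x=(a,X)$, where $a\in\mathbb R^7$ and $X=(X_1,\dots,X_7)$ consists of traceless symmetric $n\times n$ matrices, with $n\ge2R$. The Euclidean norm is given by $\|x\|^2=\|a\|^2+\|X\|^2$ and $\|X\|^2=\sum_i\|X_i\|_F^2$. Define
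$$p_2:=\|X\|^2,\qquad P_{ijk}:=\operatorname{tr}(X_iX_jX_k),\qquad p_4:=\sum_i\operatorname{tr}X_i^4 .$$
By the Schatten–Hölder inequality, $|P_{ijk}|\le\sqrt{p_2p_4}$.

For an arbitrary array $P\in\mathbb R^{7\times7\times7}$ and a real variable $s$, let
$$\mathcal D_P:=\sum_{i,j,k}P_{ijk}\Big(\tfrac16\partial_{a_i}\partial_{a_j}\partial_{a_k}+\delta_{ij}\partial_{a_k}\partial_s\Big),\qquad\Gamma(a,s,P):=\sum_{j=0}^J\frac{(-\mathcal D_P)^j}{j!}\big[b(a)\psi(s)\big].$$
With $\rho:=c/J^3$ for a small $c$, the visible extension of $b$ is
$$F(a,X):=\psi(p_4/\rho^2)\,\Gamma(a,p_2,P).$$

The hidden directions depend on a vector $v\in\{\pm n^{-1/2}\}^n$. Put
$$Z:=\frac{vv^\top-I/n}{\sqrt{1-1/n}},\qquad Ut:=(t,t_1Z,\dots,t_7Z),\qquad t(x):=\big(\operatorname{tr}X_iZ\big)_{i=1}^7 .$$
Here $Z$ is traceless with $\|Z\|_F=1$, so $t(Ut)=t$ for $t\in\mathbb R^7$. Let $\mathcal T(x):=D^3F(x)[U\cdot,U\cdot,U\cdot]$, an array with $7^3$ entries.

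Call $x$ *typical* if $|v^\top Wv|\le\|X\|^j/R$ for every product $W$ of $j\in\{1,2,3\}$ of the matrices $X_i$, repetitions allowed. This property is invariant under scaling of $x$. Each such $W$ satisfies $\|W\|_F\le\|X\|^j$ and $|\operatorname{tr}W|\le\|X\|^j$. For fixed $x$ and uniformly random $v$, the Hanson–Wright inequality [18] therefore gives
$$\Pr[x\text{ is not typical}]\le C\exp(-cn/R). \tag{9}$$

**Lemma 9.** The function $F$ is smooth, does not depend on $v$, and has the following properties.

- (a) It vanishes for $\|X\|\ge1$. It satisfies $F(a,0)=b(a)$, $\nabla_XF(a,0)=0$, and $\|D^jF\|\lesssim1$ for $0\le j\le6$.
- (b) At typical points, $\|t(x)\|\le C\|X\|/R$ and $\|\mathcal T(x)\|_F\lesssim1/R$.

*Proof.* The support of $F$ lies in $\{p_2\le\frac34,\ p_4\le\rho^2\}$, where $|P_{ijk}|\le\rho$. The operator $\mathcal D_P$ has a bounded number of terms, each of order at most three. By (8), for $j\le J$, every derivative of order at most six of $\mathcal D_P^j[b\psi]$ in $(a,s,P)$ is
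$$\lesssim(C\rho J^3)^j\le2^{-j}. \tag{10}$$
Here a derivative in $P$ costs at most a factor $J/\rho\lesssim1$.

On $\|X\|\le1$, the polynomials $p_2,P_{ijk},p_4$ have derivatives bounded independently of $n$. Their values and gradients vanish at $X=0$. This proves (a).

The bound on $t(x)$ is the case $j=1$ of typicality. For $\mathcal T(x)$, we may assume that $x$ lies in the support of $F$. Consider a product of at most four matrices from $\{Z,X_1,\dots,X_7\}$ that contains both $Z$ and some $X_i$. Expanding $Z$ and using typicality and $n\ge R$ shows that its trace is $O(1/R)$. Also $\operatorname{tr}Z^3=1+O(1/n)$.

Hence, as a polynomial in $t$, the value of $(a,p_2,P,p_4)$ at $x+Ut$ is
$$(a+t,\ p_2+\|t\|^2,\ P+t^{\otimes3},\ p_4), \tag{11}$$
up to terms of degree four and nonconstant terms with coefficients $O(1/R)$. By the chain rule and (10), these extra terms change the cubic Taylor coefficients of $F(x+Ut)$ by $\lesssim1/R$.

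Along the path (11), the factor $\psi(p_4/\rho^2)$ is constant. The cubic Taylor term of $\Gamma$ is
$$\mathcal D_{t^{\otimes3}}\Gamma+\langle\nabla_P\Gamma,t^{\otimes3}\rangle=\mathcal D_{t^{\otimes3}}\frac{(-\mathcal D_P)^J}{J!}[b\psi].$$
The sum telescopes because the operators $\mathcal D_P$ commute and are linear in $P$. By (10), the right-hand side is $\lesssim2^{-J}\|t\|^3$. This proves (b). ∎

### 5.3 The hidden norm

Write $t=t(x)$ and $x^\perp:=x-Ut$. Define
$$\|x\|_A^2:=3\big(\|t\|^2+R^2\|x^\perp\|^2\big).$$
We have $\|x\|\le\sqrt2\|t\|+\|x^\perp\|$, $\ \|t\|\le\|x\|$, and $\|x^\perp\|^2\le2\|x\|^2$. Therefore $I\preceq A\preceq9R^2I\preceq\kappa I$.

**Lemma 10.** For every $v$, there is a smooth function $\tilde F$ that equals $F$ in a neighborhood of every typical point and satisfies
$$\|D^j\tilde F(x)\|_A\lesssim R^{2-j}\qquad\text{for all }x\text{ and }0\le j\le3 .$$

*Proof.* By Lemma 9(b), we can fix $\theta=J^C/R\le1$ so that $\|t\|$ and $\|\mathcal T\|_F$ are less than $\theta/2$ at typical points with $\|X\|\le2$. Set
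$$\begin{aligned}
Q(x)&:=F(x^\perp)+DF(x^\perp)[Ut]+\tfrac12D^2F(x^\perp)[Ut,Ut],\\
\omega(x)&:=\psi(\|t\|^2/\theta^2)\,\psi(\|\mathcal T(x)\|_F^2/\theta^2),\\
\tilde F&:=\psi(\|t\|^2/R^2)\,Q+\omega\,(F-Q).
\end{aligned}$$

Near a typical point with $\|X\|\le2$, both cutoffs equal one, so $\tilde F=F$. At a typical point with $\|X\|>2$, the matrix part of $x^\perp$ has norm at least $(1-C/R)\|X\|>1$. Then $F$, $Q$, and $\tilde F$ all vanish nearby.

The first term of $\tilde F$ has the form $R^2W(t/R,x^\perp)$. By Lemma 9(a), $W$ and its first three derivatives are $\lesssim1$. Since $\|x\|_A=\sqrt3R\,\|(t/R,x^\perp)\|$, this term satisfies the claimed bounds.

For the second term, Taylor's formula gives
$$(F-Q)(x)=\frac12\int_0^1(1-s)^2\,\mathcal T(x^\perp+sUt)[t,t,t]\,ds .$$
On the support of $\omega$, both $\|t\|$ and $\|\mathcal T(x)\|_F$ are at most $\theta$. Since $\|D^4F\|\lesssim1$, we also have $\|\mathcal T(x^\perp+sUt)\|_F\lesssim\theta$ there.

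The integrand is thus a bounded sum of products of four factors. Each factor is $\lesssim\theta$, and its first three derivatives are $\lesssim1$. Hence $\|D^j(F-Q)\|\lesssim\theta^{4-j}$ on this support. Together with $\|D^j\omega\|\lesssim\theta^{-j}$, this gives
$$\|D^j(\omega(F-Q))\|\lesssim\theta^{4-j}\lesssim R^{2-j}\qquad(0\le j\le3).$$
The same bounds hold in the $A$-norm because $A\succeq I$. ∎

### 5.4 Proof of Theorem 8

**The instance.** Let $F_i$ and $\tilde F_i$ be the functions constructed from $b_i$, and set
$$\Phi(x):=\phi_R(a)+\sum_{i<J}4^iF_i(x/2^i).$$
By (7), (8), and Lemma 9, we have $\Phi(a,0)=\phi_1(a)$ and $\nabla_X\Phi(a,0)=0$. Moreover, $\|\nabla^2\Phi\|_{\mathrm{op}}\le\Lambda$, where $\Lambda$ is a fixed power of $J$. Define
$$f^\circ(x):=\Phi(x)+\frac{R\Lambda}2\|X\|^2,\qquad f_v(x):=\phi_R(a)+\sum_{i<J}4^i\tilde F_i(x/2^i)+\frac{R\Lambda}2\|X\|^2 .$$
The function $f^\circ$ does not depend on $v$ and equals $f_v$ near every typical point. Its derivatives at $(a,X)$ depend on $\phi$ only through the derivatives of $\phi_1,\phi_2,\phi_4,\dots,\phi_R$ at $a$. So one query to $f^\circ$ can be answered with $O(J)$ queries to $\phi$.

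By (7) and Lemma 10, the pair $(f_v,A)$ satisfies Assumption 1 with constants $L_0,M_0$ and has gap at most $\Delta_0$, where
$$L_0=\Lambda'R,\qquad M_0=\Lambda'/R,\qquad\Delta_0=S+\Lambda'R^4, \tag{12}$$
and $\Lambda'$ is another fixed power of $J$.

**Stationary points solve the base problem.** Let $x$ be typical with $\|\nabla f_v(x)\|_{A^{-1}}\le1$. Then
$$\nabla f_v(x)=\big(\nabla\phi_1(a),\,R\Lambda X\big)+r,\qquad\|r\|\le\Lambda\|X\| .$$
Since $A\preceq9R^2I$, we have $\|\nabla f_v(x)\|\le3R$. Thus $(R-1)\Lambda\|X\|\le3R$, which gives $\Lambda\|X\|\le6$.

Since $\|Ut\|_A=\sqrt3\|t\|$, we also have
$$\sqrt3\ge\|U^\top\nabla f_v(x)\|=\|\nabla\phi_1(a)+R\Lambda\,t(x)+U^\top r\| .$$
By Lemma 9(b), the last two terms are at most $C\Lambda\|X\|\le C$ in norm. Hence $\|\nabla\phi_1(a)\|\le C$. By (7), $\|\nabla\phi(a)\|<\varepsilon':=C_1J$ for an absolute constant $C_1$.

**Scaling.** Choose $\alpha,\beta>0$ with $\alpha\beta=\varepsilon$ and $\alpha\beta^3M_0=M$, and put
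$$S:=\tfrac12N\sqrt{R/\Lambda'} .$$
The function $\alpha f_v(\beta\,\cdot)$ has Hessian Lipschitz constant at most $M$ in the $A$-norm. Its gradient Lipschitz constant is at most
$$\alpha\beta^2L_0=\sqrt{\Lambda'R^3M\varepsilon}\le\kappa\sqrt{M\varepsilon}\le L .$$
Since $N\ge\kappa^2\ge R^4$ and $\kappa$ is large, $S\ge\Lambda'R^4$. By (12), the gap is at most $2\alpha S=\Delta$. The $\varepsilon$-stationary points of this function correspond to the points with $\|\nabla f_v\|_{A^{-1}}\le1$.

Take $n=\lceil C_2R\log N\rceil$ with $C_2$ large. The construction uses $7n(n+1)/2\le C\kappa\log^2N$ coordinates. Let the function be independent of any remaining coordinates, and extend $A$ by the identity.

**Reduction.** If $T>S$, the theorem already holds. Otherwise, run the algorithm for at most $T$ queries on $\alpha f^\circ(\beta\,\cdot)$, and draw $v$ independently. Since $T\le S\le N^2$, (9) shows that all these queries are typical with probability at least $5/6$. On that event, the run coincides with the run on $\alpha f_v(\beta\,\cdot)$ that uses the same random seed.

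Thus, with probability at least $\frac23-\frac16=\frac12$, some query yields a point $a$ with $\|\nabla\phi(a)\|<\varepsilon'$. We can recognize it by evaluating $\nabla\phi$ once per query. This solves the base problem with $O(JT)$ queries for every admissible $\phi$. Since $\varepsilon'\le c_1\sqrt S$ for large $\kappa$, the result of [21] gives
$$T\ge\frac{cS}{J^3}\ge\frac{\kappa^{1/4}N}{(\log\kappa)^C}.\qquad∎$$

**Corollary 11.** Let $L=M=\Delta=1$ and $\kappa\ge C$, and suppose that $\varepsilon\le1/2$ and
$$C\kappa\log^2(1/\varepsilon)\le d\le\varepsilon^{-1/8}.$$
Then the randomized query complexity under Assumption 1, with success probability $2/3$, is $\kappa^{1/4}\varepsilon^{-3/2}$ up to powers of $\log(1/\varepsilon)$. This holds for oracles of every order at least two.

*Proof.* Since $\kappa\le d$, we have $\varepsilon\le\kappa^{-2}$, so Theorem 8 applies. Also $d^7\kappa^4\le\varepsilon^{-11/8}$, so the additive term in Theorem 7(a) is of lower order. ∎

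## 6 Discussion

In the range of Corollary 11, an unknown norm costs a factor $\kappa^{1/4}$, up to logarithms. A variable metric thus removes two thirds of the exponent in the standard bound, and no algorithm removes more.

Theorem 8 also constrains guarantees that depend only logarithmically on $\kappa$. Take $\varepsilon$ to be a large negative power of $d$, and take $\kappa$ of order $d/\log^2(1/\varepsilon)$. It follows that no algorithm has complexity
$$d^{\,c}\varepsilon^{-3/2}\operatorname{polylog}(d\kappa/\varepsilon)+\operatorname{poly}(d,\kappa)$$
with a constant $c<1/4$.

The results have four limitations.

- The additive terms in Theorem 7 are large, so Algorithm 1 is not meant for practical use.
- Theorem 8 does not determine the price when $\kappa$ is much larger than $d$.
- We have not shown that the product $d^{1/3}\kappa^{1/4}$ is necessary for first-order methods.
- Algorithm 1 needs four scalar inputs and is not parameter-free in the sense of [13].

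The last limitation can be partly removed. Interleave runs with the guesses $(L,M,\kappa,\varepsilon)=(2^{i_1},\dots,2^{i_4})$, giving each run a share of the queries proportional to $\prod_j(1+|i_j|)^{-2}$. At the cost of logarithmic factors, this produces a list that contains an $\varepsilon$-stationary point with probability at least $4/5$. It does not identify that point.

## Appendix A. Deferred proof

*Proof of Lemma 2.* Let $\mathcal S$ consist of the points $x_k$, $x_k+\frac12z_k$, and $y_k$, together with the block means. It has $O(m^3)$ elements, all within distance $m^2$ of $x$. Consider the following condition.

> $(*)$ If $p,q$ lie on a common segment with endpoints in $\mathcal S$ and $\|p-q\|\le1$, then $\|\nabla^2f(p)-\nabla^2f(q)\|_{\mathrm{op}}\le2$.

We first show that $(*)$ contradicts the hypotheses. Put $g_k:=\nabla f(y_k)$ and $h_k:=\nabla f(x_k+\frac12z_k)+\frac12B(s_k-z_k)$. Under $(*)$, the Hessian on the segment from $x_k+\frac12z_k$ to $y_k$ differs from $B$ by at most $2+2m^2+1\le6m^2$. Hence
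$$\|g_k-h_k\|\le3m^2\|s_k-z_k\| .$$

For $u\in\mathcal B$, the optimality conditions in (2) give
$$\langle h_k+3m^2(s_k-z_k),\,z_{k+1}-s_k\rangle\ge0,\qquad\langle g_k+3m^2(z_{k+1}-z_k),\,u-z_{k+1}\rangle\ge0 .$$
Adding them, as in the mirror-prox analysis [15], yields
$$\begin{aligned}
\langle g_k,s_k-u\rangle\le{}&\tfrac{3m^2}2\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2\big)\\
&+\langle g_k-h_k,s_k-z_{k+1}\rangle-\tfrac{3m^2}2\big(\|s_k-z_k\|^2+\|s_k-z_{k+1}\|^2\big).
\end{aligned}$$
The second line is nonpositive. Let $\bar g$ be the mean of the $g_k$ in a block, and choose $u$ to minimize $\langle\bar g,u\rangle$ over $\mathcal B$. Summing over the block gives
$$\sum_k\langle g_k,s_k\rangle\le6-\|\bar g\| .$$

By $(*)$, Taylor expansion at $y_k$ gives $f(x_{k+1})-f(x_k)\le\langle g_k,s_k\rangle+\frac12\|s_k\|^2$. Since $\|y_k-\bar y\|\le1$ within the block, expansion at $\bar y$ gives $\|\nabla f(\bar y)-\bar g\|\le2$. Each block therefore decreases $f$ by at least $\|\nabla f(\bar y)\|-8.5>1$. This contradicts $f(x_{m^3})>f(x)-m^2$.

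So $(*)$ fails for some $p,q$. Place a grid of mesh at most $1/(8\kappa)$ on each of the $O(m^6)$ segments, using $O(m^8\kappa)$ points in total. The Hessian is $\kappa$-Lipschitz. Moving $p$ and $q$ toward each other to the nearest grid points therefore leaves a Hessian difference of norm at least $7/4$.

Evaluate the Hessians on the grids to accuracy $1/8$. Some pair at distance at most one then has a computed difference of norm at least $3/2$. Take any such pair, with a unit eigenvector $e$ for the eigenvalue of largest modulus. The true difference has quadratic form at least $5/4$ in absolute value at $e$. After exchanging the two points if necessary, we obtain a violation. ∎
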